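\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Most Proximal Mappings Have Small Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex function may have no minimizer, or many. Planiden and Wang proved that both cases are exceptional in the sense of Baire category: a generic proximal mapping has exactly one fixed point. This paper gives a short, elementary proof, valid in any real Hilbert space. Call a ball a trap for a mapping if it is sent into a smaller concentric ball. Having a trap of a given radius is an open and dense condition, and every orbit of a nonexpansive mapping ends up inside every trap. Hence all orbits of a generic proximal mapping converge to one point, the unique minimizer of the underlying function.
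\end{abstract}

\section{Introduction}\label{sec:intro}

Existence and uniqueness of minimizers are basic questions in convex optimization. Planiden and Wang \cite[Theorems 4.6--4.8]{pw} showed that most proximal mappings on $\mathbb{R}^n$ have a unique fixed point, where `most' is meant in the sense of Baire category. Equivalently, most subdifferentials have a unique zero, and most convex functions, taken up to additive constants, have a unique minimizer. We derive these results from the single condition
\begin{equation}\label{eq:trap}
\sup_{\|x-z\|\leq r}\|Tx-z\|<r.
\end{equation}
This condition is open in $T$. It holds for every $r>0$ when $T$ is a contraction with fixed point $z$. When $T$ is nonexpansive, it forces every orbit to come within $r$ of $z$ and stay there. Together with the density of contractions, these three observations are the whole proof.

We know of three earlier routes to results of this kind. The proof in \cite{pw} follows Wang \cite{wang} and Reich and Zaslavski \cite{rz}. It rests on a stability theorem for iterates \cite[Proposition 2.12]{wang}, proved by two inductions that compare the orbits of nearby mappings, and it then passes to a limit of fixed points of approximating contractions. A second route, for general nonexpansive mappings, establishes two generic properties, the existence of an invariant ball and Rakotch contractivity on bounded sets, and applies Rakotch's fixed point theorem; see Bargetz, Reich and Thimm \cite{brt}. The third route proves generic well-posedness in a space of functions, using epigraphs \cite{bl} or Moreau envelopes \cite{pw2}; its conclusion must still be transferred to proximal mappings. The proof below uses one family of open sets and iterates only one mapping. It needs no stability theorem, no fixed point theorem beyond Banach's, and no comparison of topologies.

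Several ingredients are borrowed. The plan of building a generic set around a dense set of well-behaved mappings goes back, in fixed point theory, to Vidossich \cite{vid} and De Blasi and Myjak \cite{dbm}. Our approximating contractions are those of \cite[Lemma 4.3]{pw}. The closest precedent for Lemma \ref{lem:trap} is \cite[Remark 3.4]{brt}, where the same radial estimate shows that enlarging an invariant ball keeps it invariant. Condition \eqref{eq:trap} can also be seen as an operator counterpart of the condition $f(z)<\inf_{\|x-z\|\geq r}f(x)$ used by Deville, Godefroy and Zizler \cite{dgz} and in \cite{pw2}. The simplification here comes from applying the radial estimate to \emph{small} balls with a \emph{strict} inequality, so that it gives existence, uniqueness and convergence of the iterates at once.

Section \ref{sec:prelim} fixes terminology and lists the classical facts that are used. Section \ref{sec:space} describes the metric spaces of \cite{pw}. Section \ref{sec:main} contains the proof, and Section \ref{sec:conc} comments on its scope.

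\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $X$ is a real Hilbert space; the setting of \cite{pw} is $X=\mathbb{R}^n$. We write $B_r(z):=\{x\in X:\|x-z\|\leq r\}$, and $\Gamma_0(X)$ for the set of proper, lower semicontinuous (lsc), convex functions $f:X\to\mathbb{R}\cup\{\infty\}$. The subdifferential of $f$ is $\partial f$. A mapping $T:X\to X$ has iterates $T^k$ and fixed point set $\Fix T$. It is \emph{nonexpansive} if it is $1$-Lipschitz, and a \emph{contraction} if it is $t$-Lipschitz for some $t<1$.

\subsection{Definitions}

\begin{df}
For $f\in\Gamma_0(X)$, the \emph{proximal mapping} is
$$P_1f(x):=\argmin_{u\in X}\left\{f(u)+\tfrac12\|u-x\|^2\right\}.$$
\end{df}

\begin{df}
A ball $B_r(z)$ with $r>0$ is a \emph{trap} for $T:X\to X$ if \eqref{eq:trap} holds. The mapping $T$ is \emph{super-regular} if its iterates converge to a constant mapping, uniformly on bounded sets.
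\end{df}

\begin{df}
A subset of a metric space is \emph{generic} if it contains a countable intersection of open, dense sets, or equivalently, if its complement is of first category.
\end{df}

\subsection{Facts}

\begin{fact}[{\cite{moreau}, \cite[Chapter 12]{bc}}]\label{fact:prox}
Let $f\in\Gamma_0(X)$. Then $T:=P_1f$ is a single-valued mapping from $X$ to $X$, and the following hold for all $x,y,p\in X$.
\begin{itemize}
\item[i)] $p=Tx$ if and only if $f(u)\geq f(p)+\langle x-p,u-p\rangle$ for all $u\in X$. That is, $T=(\Id+\partial f)^{-1}$.
\item[ii)] $\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\leq\|x-y\|^2$. In particular, $T$ is nonexpansive.
\end{itemize}
\end{fact}

Taking $p=x$ in (i) gives
\begin{equation}\label{eq:fix}
\Fix P_1f=(\partial f)^{-1}(0)=\argmin f.
\end{equation}

\begin{fact}[{\cite[Theorem B]{rock}}]\label{fact:const}
Two functions in $\Gamma_0(X)$ have the same subdifferential if and only if they differ by an additive constant.
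\end{fact}

\begin{fact}[{Banach; see \cite[Chapter 1]{bc}}]\label{fact:banach}
Every contraction from $X$ to $X$ has a fixed point.
\end{fact}

\section{The Complete Metric Space of Proximal Mappings}\label{sec:space}

As in \cite{pw}, give $\mathcal{P}:=\{P_1f:f\in\Gamma_0(X)\}$ the metric
$$\rho(T_1,T_2):=\sum_{i=1}^\infty\frac{1}{2^i}\frac{\|T_1-T_2\|_i}{1+\|T_1-T_2\|_i},\qquad\text{where }\|T\|_i:=\sup_{\|x\|\leq i}\|Tx\|.$$
The suprema are finite, because nonexpansive mappings are bounded on bounded sets. A sequence is convergent, or Cauchy, for $\rho$ exactly when it is so for every $\|\cdot\|_i$. Thus $\rho$ is the usual metric of uniform convergence on bounded sets.

Let $J:=\{\partial f:f\in\Gamma_0(X)\}$, and let $\mathcal{F}$ be the set of classes $\mathbb{F}_f:=\{f+c:c\in\mathbb{R}\}$ with $f\in\Gamma_0(X)$. By Facts \ref{fact:prox}(i) and \ref{fact:const}, the correspondences $\mathbb{F}_f\leftrightarrow\partial f\leftrightarrow P_1f$ are bijections. They are isometries for the metrics of \cite{pw}, which are defined by
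$$d(\partial f,\partial g)=\tilde d(\mathbb{F}_f,\mathbb{F}_g):=\rho(P_1f,P_1g).$$

The next proposition is not used in Section \ref{sec:main}. We include it because completeness is what justifies reading `generic' as `most'. The function $f$ in the proof is a version of Rockafellar's antiderivative \cite{rock66}.

\begin{prop}
The spaces $(\mathcal{P},\rho)$, $(J,d)$ and $(\mathcal{F},\tilde d)$ are complete.
\end{prop}

\noindent\textbf{Proof.} A Cauchy sequence $T_k=P_1f_k$ converges uniformly on bounded sets to some $T:X\to X$, and it suffices to show that $T\in\mathcal{P}$. Put $a_k(x):=f_k(T_kx)\in\mathbb{R}$, and add a constant to $f_k$ so that $a_k(0)=0$. By Fact \ref{fact:prox}(i),
$$a_k(y)\geq a_k(x)+\langle x-T_kx,T_ky-T_kx\rangle\quad\text{for all }x,y\in X.$$
The cases $x=0$ and $y=0$ show that $(a_k)$ is pointwise bounded. So $a:=\limsup_ka_k$ is finite, and $a(y)\geq a(x)+\langle x-Tx,Ty-Tx\rangle$, with equality when $x=y$. Hence the lsc, convex function
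$$f(u):=\sup_{x\in X}\{a(x)+\langle x-Tx,u-Tx\rangle\}$$
satisfies $f(Ty)=a(y)$ for all $y$. It follows that $f\in\Gamma_0(X)$ and that $f(u)\geq f(Tx)+\langle x-Tx,u-Tx\rangle$ for all $u$ and $x$. By Fact \ref{fact:prox}(i), $T=P_1f$.\qed

\section{Main Results}\label{sec:main}

We show first that traps are plentiful, and then that they catch every orbit.

\begin{lem}\label{lem:dense}
For every $r>0$, the set
$$U_r:=\{T\in\mathcal{P}:T\text{ has a trap of radius }r\}$$
is open and dense in $(\mathcal{P},\rho)$.
\end{lem}

\noindent\textbf{Proof.} For each $z$, the left side of \eqref{eq:trap} is continuous in $T$ under uniform convergence on bounded sets. So $U_r$ is a union of open sets.

For density, let $T=P_1f$ and $0<t<1$. Define $g\in\Gamma_0(X)$ by $g(tu):=tf(u)+\frac{t(1-t)}{2}\|u\|^2$. Expanding the squares gives
$$g(tu)+\tfrac12\|tu-x\|^2=t\left(f(u)+\tfrac12\|u-x\|^2\right)+\tfrac{1-t}{2}\|x\|^2.$$
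The right side is least at $u=Tx$, so $tT=P_1g\in\mathcal{P}$. Being $t$-Lipschitz, $tT$ has a fixed point $z$ by Fact \ref{fact:banach}, and it maps $B_r(z)$ into $B_{tr}(z)$. Thus $tT\in U_r$. As $t\uparrow1$, we have $\|tT-T\|_i=(1-t)\|T\|_i\to0$ for every $i$.\qed

\begin{lem}\label{lem:trap}
Let $B$ be a trap for a nonexpansive mapping $T:X\to X$, and let $D\subset X$ be bounded. Then $T^k(D)\subset B$ for all sufficiently large $k$.
\end{lem}

\noindent\textbf{Proof.} Write $B=B_r(z)$, and choose $\delta\in(0,r]$ with $T(B)\subset B_{r-\delta}(z)$. For $x\notin B$, let $p$ be the point of the segment $[z,x]$ at distance $r$ from $z$. Then
$$\|Tx-z\|\leq\|x-p\|+\|Tp-z\|\leq(\|x-z\|-r)+(r-\delta)=\|x-z\|-\delta.$$
So each step taken from outside $B$ brings an orbit at least $\delta$ closer to $z$, and an orbit never leaves $B$ after entering it. Therefore $T^kx\in B$ whenever $k\delta\geq\|x-z\|$.\qed

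\medskip
The theorem of Planiden and Wang now follows.

\begin{thm}\label{thm:main}
The set $G:=\bigcap_{m=1}^\infty U_{1/m}$ is generic in $(\mathcal{P},\rho)$, and each $T\in G$ is super-regular and has exactly one fixed point. In particular,
$$S:=\{T\in\mathcal{P}:\Fix T\text{ is a singleton}\}$$
is generic.
\end{thm}

\noindent\textbf{Proof.} The set $G$ is generic by Lemma \ref{lem:dense}. Let $T\in G$, $s>0$ and $m\geq1$. By Lemma \ref{lem:trap}, a single closed ball of radius $1/m$ contains $T^k(B_s(0))$ for all large $k$. Since $m$ is arbitrary, $(T^k0)$ is a Cauchy sequence, and by continuity its limit $x_T$ is a fixed point of $T$. The same ball contains $x_T$, so
$$\sup_{\|x\|\leq s}\|T^kx-x_T\|\leq\frac2m\quad\text{for all large }k.$$
Hence $T$ is super-regular. If $x\in\Fix T$, then $x=T^kx\to x_T$, so $x=x_T$.\qed

\begin{thm}
The subdifferentials with exactly one zero form a generic subset of $(J,d)$. The classes of functions with exactly one minimizer form a generic subset of $(\mathcal{F},\tilde d)$.
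\end{thm}

\noindent\textbf{Proof.} By \eqref{eq:fix}, these two sets are the images of $S$ under the isometries of Section \ref{sec:space}.\qed

\begin{rem}
When $X=\mathbb{R}^n$, the argument loses nothing: $G=S$. Indeed, let $T\in\mathcal{P}$ have $\Fix T=\{z\}$. Fact \ref{fact:prox}(ii) with $y=z$ gives $\|Tx-z\|<\|x-z\|$ for all $x\neq z$, so by compactness every ball $B_r(z)$ is a trap. Thus $S$ is itself a $G_\delta$ set. We also recover \cite[Theorem 4.2]{pw}, the equivalence between uniqueness of the minimizer of $f$ and super-regularity of $P_1f$, without appealing to the convergence theorem for the proximal point algorithm.
\end{rem}

\section{Conclusion}\label{sec:conc}

Most proximal mappings have arbitrarily small traps, and this property alone accounts for the generic existence and uniqueness of minimizers. We close with two comments on the reach of the argument.
\begin{itemize}
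\item[1)] The proof covers infinite-dimensional Hilbert spaces, an extension proposed in \cite[Section 5]{pw}. That extension can also be deduced from \cite[Theorem 2.13]{wang}, once completeness and the density of contractions are checked, so the contribution here is the proof.
\item[2)] The proof of Theorem \ref{thm:main} uses only that the members of $\mathcal{P}$ are nonexpansive and that contractions are dense among them. It therefore applies to any family of self-mappings of a Banach space with these two properties, under uniform convergence on bounded sets. We have not pursued the finer, porosity-type conclusions of \cite{brt}.
\end{itemize}

\end{document}
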